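# A Short Convergence Proof, with Corrected Hypotheses, for an Inertial Bregman Subgradient Extragradient Method in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaewcharoen stated a strong convergence theorem for an inertial Bregman subgradient extragradient method for pseudomonotone equilibrium and fixed point problems. Its proof uses two conditions that do not follow from its hypotheses: the stepsize parameter satisfies $\mu<1$, and no step cuts off a solution. Two examples on the real line show that the statement is false as printed. We give a short, self-contained proof of the full conclusion under these two conditions, with weaker assumptions on the other data. Both conditions can be replaced by a bound on the first stepsize. For $\mu<1$ and an arbitrary first stepsize, we characterize the runs for which the conclusion holds, and we show that a safeguard acting finitely many times always restores it.

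2020 *Mathematics Subject Classification.* 47H05; 47J25; 65K15.

*Key words and phrases.* equilibrium problems; Bregman relatively nonexpansive mappings; hybrid projection methods; strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$ with dual $E^*$. The equilibrium problem for a bifunction $G$ asks for $x^*\in C$ with

$$G(x^*,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$

Its solution set is denoted by $EP(G)$. Given $T:C\to C$ with fixed point set $F(T)$, we seek a point of $\Omega:=F(T)\cap EP(G)$.

Haugazeau [9] obtained strong convergence by projecting the initial point onto successive outer approximations of the target set. Bregman versions of his method are due to Bauschke and Combettes [4] and to Combettes and Nguyen [7]. Matsushita and Takahashi [11] used such projections for relatively nonexpansive mappings. For pseudomonotone equilibrium problems, Anh [1] combined them with extragradient steps, Eskandani et al. [8] studied Bregman extragradient steps, and Thong et al. [14] studied inertial ones.

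Kaewcharoen [10] brought these techniques together in Algorithm 3.1 below. The main result [10, Theorem 3.1] states that the iterates converge strongly to the Bregman projection of $x_0$ onto $\Omega$. **As printed, that statement is false**, for two separate reasons.

1. The proof of [10, Lemma 3.3] uses $\mu<1$. The hypothesis is only $0<\mu<\delta<1/c$, where $c$ is the larger Lipschitz-type constant of $G$. In Example 5.1 the iterates stay at a point outside $\Omega$.
2. The proof of $\Omega\subseteq C_n$ in [10, (3.19)] discards terms with coefficient $1-\mu\lambda_n/\lambda_{n+1}$, which can be negative at early steps. In Example 5.2 the iterates converge to the wrong point although $\mu<1$.

Theorem 3.1 proves the whole conclusion, for the unchanged algorithm, under the two conditions $\mu<1$ and $\Omega\subseteq C_n$ on which the proof in [10] relies. It also proves it for every $\mu>0$ when $\lambda_1<1/c$. For $\mu<1$ and arbitrary $\lambda_1>0$, Section 4 gives a necessary and sufficient condition for the conclusion, and a safeguard that needs no knowledge of $c$.

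In place of the thirteen preliminary lemmas quoted in [10], we use two, and prove both. The argument is simpler in four respects.

- One inequality, (3.3), gives both the descent estimate and the equilibrium property of cluster points. No subdifferential calculus is needed.
- Lemma 2.2 requires only one of two sequences to be bounded. This removes the boundedness proofs for all the auxiliary sequences.
- The fixed point residual is controlled by a linear identity. This removes the estimate by a gauge of uniform convexity of $f^*$, which is used in [10] and, for a related method, in [15].
- A single weak cluster point yields strong convergence of the whole sequence. The theorem needs neither closedness and convexity of $\Omega$ nor an abstract convergence principle such as [7, Proposition 2.5].

The individual devices have precedents. The outer approximation argument is Haugazeau's, with the half-spaces written as in [7, (2.14)]. Adding two proximal inequalities is familiar from the mirror-prox method [12]. The linear identity is used as in [11], and our last step is close to the argument for nested sets in [3, Lemma 3.5]. Our contribution is the shorter route through these devices and the correction of the statement.

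## 2. Preliminaries

For a differentiable convex function $f:E\to\mathbb R$, the Bregman distance is

$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0 .$$

Expanding the definition gives the three-point identity

$$D_f(v,a)=D_f(v,b)+D_f(b,a)+\langle\nabla f(b)-\nabla f(a),v-b\rangle. \tag{2.1}$$

In particular, $D_f(\cdot,a)-D_f(\cdot,b)$ is continuous and affine. When $D_f(\cdot,x)$ has exactly one minimizer on a set $M$, that minimizer is the Bregman projection $proj^f_M(x)$.

**Assumption 2.1.** The function $f:E\to\mathbb R$ is Legendre and satisfies:

(F1) $f$ is strongly coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;

(F2) $f$ is uniformly Fréchet differentiable on each bounded set $B$, that is, $\sup\{D_f(a+h,a):a\in B,\ \|h\|\le r\}=o(r)$ as $r\downarrow0$;

(F3) $f$ is totally convex on each bounded set $B$, that is, $\inf\{D_f(a+h,a):a\in B,\ \|h\|=\varepsilon\}>0$ for every $\varepsilon>0$.

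Thus $D_f(\cdot,x)$ is convex, continuous, weakly lower semicontinuous and strongly coercive, and it vanishes only at $x$. For a strongly coercive Legendre function $f:E\to\mathbb R$, the gradient is a bijection of $E$ onto $E^*$ with inverse $\nabla f^*$, where $f^*$ is the Fenchel conjugate [2]. We need this fact only to define $t_n$ in the algorithm.

**Definition 2.1.** A mapping $T:C\to C$ with $F(T)\ne\emptyset$ is *Bregman relatively nonexpansive* if

(T1) $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in C$;

(T2) $u\in F(T)$ whenever $u_n\in C$, $u_n\rightharpoonup u$ and $\|u_n-Tu_n\|\to0$.

The first lemma is the proximal inequality of Chen and Teboulle [6].

**Lemma 2.1.** *Let $M\subseteq E$ be nonempty, closed and convex, let $g:M\to\mathbb R$ be convex and lower semicontinuous, and let $x\in E$. Under Assumption 2.1, $g+D_f(\cdot,x)$ has a unique minimizer $u$ on $M$, and*

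$$g(u)+D_f(u,x)+D_f(v,u)\le g(v)+D_f(v,x),\quad\forall v\in M. \tag{2.2}$$

*Proof.* Since $g$ has a continuous affine minorant, the objective is coercive. It is also weakly lower semicontinuous, so a minimizer $u$ exists by reflexivity. Compare $u$ with $u+s(v-u)$, use the convexity of $g$, divide by $s$ and let $s\downarrow0$. This gives

$$0\le g(v)-g(u)+\langle\nabla f(u)-\nabla f(x),v-u\rangle, \tag{2.3}$$

which is (2.2) by (2.1). Uniqueness follows from (2.2). □

The second lemma combines forms of two standard properties, sequential consistency [5] and uniform continuity of the gradient [13]. We write $a_n\sim b_n$ if both sequences are bounded and $\|a_n-b_n\|\to0$. This relation is symmetric and transitive.

**Lemma 2.2.** *Let Assumption 2.1 hold, and let $\{a_n\},\{b_n\}\subseteq E$ with $\{a_n\}$ bounded. The following are equivalent:*

(i) $a_n\sim b_n$;

(ii) $D_f(b_n,a_n)\to0$;

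(iii) $D_f(a_n,b_n)\to0$;

(iv) $\|\nabla f(b_n)-\nabla f(a_n)\|\to0$.

*When they hold,*

$$D_f(v,a_n)-D_f(v,b_n)\to0,\quad\forall v\in E. \tag{2.4}$$

*Proof.* Assume (i). Then (ii) and (iii) follow from (F2). Put $r_n=\|b_n-a_n\|$. By (2.1) with $v=b_n+h$, and by (F2),

$$r_n\|\nabla f(b_n)-\nabla f(a_n)\|=\sup_{\|h\|\le r_n}\langle\nabla f(b_n)-\nabla f(a_n),h\rangle\le\sup_{\|h\|\le r_n}D_f(b_n+h,a_n)=o(r_n).$$

This proves (iv). Now (2.4) follows from (2.1), (ii) and (iv).

If (i) fails, there is $\varepsilon>0$ with $r_n>\varepsilon$ for infinitely many $n$. For these $n$, let $m_n$ be the point of the segment $[a_n,b_n]$ at distance $\varepsilon$ from $a_n$. The vector $b_n-m_n$ is a positive multiple of $m_n-a_n$. Hence (2.1) and the monotonicity of $\nabla f$ give

$$D_f(b_n,a_n)\ge D_f(m_n,a_n),\qquad D_f(a_n,b_n)\ge D_f(a_n,m_n),$$

$$\varepsilon\|\nabla f(b_n)-\nabla f(a_n)\|\ge\langle\nabla f(m_n)-\nabla f(a_n),m_n-a_n\rangle\ge D_f(m_n,a_n).$$

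The points $a_n,m_n$ lie in a bounded set, so (F3) keeps the right-hand sides away from zero. Thus (ii), (iii) and (iv) all fail. □

The algorithm evaluates $G(k_n,\cdot)$ at extrapolated points $k_n$, which may lie outside $C$. We therefore let the first argument of $G$ range over a set $K$ with $C\subseteq K\subseteq E$. The choice $K=C$ is the literal setting of [10], where the iteration is defined only if $k_n\in C$. The choice $K=E$ allows every extrapolation.

**Assumption 2.2.** The bifunction $G:K\times C\to\mathbb R$ satisfies:

(A1) for $x,y\in C$, we have $G(x,x)=0$, and $G(x,y)\ge0$ implies $G(y,x)\le0$;

(A2) there are $c_1,c_2>0$ such that, for $x\in K$ and $y,z\in C$,
$$G(x,z)-G(x,y)-G(y,z)\le c_1D_f(y,x)+c_2D_f(z,y);$$

(A3) $G(\cdot,v)$ is weakly sequentially upper semicontinuous on $C$ for each $v\in C$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous on $C$ for each $x\in K$.

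We put $c:=\max\{c_1,c_2\}$.

## 3. Main Result

In this section and the next, Assumptions 2.1 and 2.2 hold, $T:C\to C$ is Bregman relatively nonexpansive, and $\Omega\neq\emptyset$.

**Algorithm 3.1** ([10]). Take $\lambda_1,\mu,\theta>0$, $x_0=x_1\in C$, and $\beta_n\in[0,1]$ with $\limsup_n\beta_n<1$. For $n\ge1$, choose $\theta_n\in[0,\theta]$ so that $k_n\in K$, and compute

$$\begin{cases}
k_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=\operatorname{argmin}\{\lambda_nG(k_n,v)+D_f(v,k_n):v\in C\},\\
z_n=\operatorname{argmin}\{\lambda_nG(y_n,v)+D_f(v,k_n):v\in C\},\\
t_n=\nabla f^*\big(\beta_n\nabla f(k_n)+(1-\beta_n)\nabla f(Tz_n)\big),\\
C_n=\{v\in C:D_f(v,t_n)\le D_f(v,k_n)\},\\
Q_n=\{v\in C:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\},\\
x_{n+1}=proj^f_{C_n\cap Q_n}(x_0).
\end{cases}\tag{3.1}$$

With $S_n:=D_f(y_n,k_n)+D_f(z_n,y_n)$ and $\Delta_n:=G(k_n,z_n)-G(k_n,y_n)-G(y_n,z_n)$, set

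$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu S_n/\Delta_n\},&\text{if }\Delta_n>0,\\ \lambda_n,&\text{otherwise.}\end{cases}\tag{3.2}$$

The sets $C_n$ and $Q_n$ are closed and convex. By Lemma 2.1, a step with $\lambda_n>0$ can be completed whenever $C_n\cap Q_n\neq\emptyset$.

**Remark 3.1.** In [10], $z_n$ is a minimizer over $C\cap D_n$, where

$$D_n=\{v\in E:\langle\nabla f(k_n)-\lambda_nw_n-\nabla f(y_n),v-y_n\rangle\le0\}.$$

The subgradient $w_n$ of $G(k_n,\cdot)$ at $y_n$ is selected, in the proof of [10, Lemma 3.1], so that $\nabla f(k_n)-\lambda_nw_n-\nabla f(y_n)$ is normal to $C$ at $y_n$. By (2.3), one such selection is $w_n=(\nabla f(k_n)-\nabla f(y_n))/\lambda_n$. Normality means exactly that $C\cap D_n=C$, so (3.1) is the same iteration. Our conditions on $\theta_n$ and $\beta_n$ include all the choices allowed in [10].

We use the following two conditions.

(S1) $\mu<1$ or $c\lambda_1<1$.

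(S2) $\Omega\subseteq C_n$ for every set $C_n$ that the algorithm constructs.

**Lemma 3.1.** *At every step, $\min\{\lambda_1,\mu/c\}\le\lambda_{n+1}\le\lambda_n$. With $\rho_n:=\min\{c\lambda_n,\ \mu\lambda_n/\lambda_{n+1}\}$,*

$$D_f(v,z_n)+(1-\rho_n)S_n\le D_f(v,k_n)+\lambda_nG(y_n,v),\quad\forall v\in C, \tag{3.3}$$

$$(1-\rho_n)S_n\le D_f(p,k_n)-D_f(p,Tz_n),\quad\forall p\in\Omega. \tag{3.4}$$

*If $\rho_n\le1$, then $\Omega\subseteq C_n$.*

*Proof.* By (A2), $\Delta_n\le cS_n$. With (3.2), this gives the bounds on $\lambda_{n+1}$ by induction. Since also $\lambda_{n+1}\Delta_n\le\mu S_n$, we have $\lambda_n\Delta_n\le\rho_nS_n$. Apply (2.2) to the two minimizations in (3.1):

$$\begin{aligned}
\lambda_nG(k_n,y_n)+D_f(y_n,k_n)+D_f(z_n,y_n)&\le\lambda_nG(k_n,z_n)+D_f(z_n,k_n),\\
\lambda_nG(y_n,z_n)+D_f(z_n,k_n)+D_f(v,z_n)&\le\lambda_nG(y_n,v)+D_f(v,k_n).
\end{aligned}$$

Adding these and using $\lambda_n\Delta_n\le\rho_nS_n$ gives (3.3). For $p\in\Omega$ we have $G(y_n,p)\le0$ by (A1), so (3.4) follows from (3.3) and (T1).

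By the definition of $t_n$, the function $\beta_nD_f(\cdot,k_n)+(1-\beta_n)D_f(\cdot,Tz_n)-D_f(\cdot,t_n)$ has zero gradient. It is nonnegative at $t_n$, and hence everywhere. If $\rho_n\le1$ and $p\in\Omega$, then (3.4) gives

$$D_f(p,t_n)\le\beta_nD_f(p,k_n)+(1-\beta_n)D_f(p,Tz_n)\le D_f(p,k_n).\qquad□$$

Put $d_n:=D_f(x_n,x_0)$. By (2.1),

$$Q_n=\{v\in C:\ D_f(v,x_n)+d_n\le D_f(v,x_0)\}. \tag{3.5}$$

Since $x_{n+1}\in Q_n$, it follows that

$$0\le D_f(x_{n+1},x_n)\le d_{n+1}-d_n. \tag{3.6}$$

**Lemma 3.2.** *Assume (S1). If all the iterates exist and $\{d_n\}$ is bounded, then $\{x_n\}$ is bounded and every weak subsequential limit of $\{x_n\}$ lies in $\Omega$.*

*Proof.* By Lemma 3.1, $\lambda_n$ decreases to some $\lambda>0$. Hence $\rho_n\to\min\{c\lambda,\mu\}<1$.

The sequence $\{x_n\}$ is bounded by (F1), and $D_f(x_{n+1},x_n)\to0$ by (3.6). We now apply Lemma 2.2 repeatedly. First, $x_{n+1}\sim x_n\sim k_n$, because $\|k_n-x_n\|\le\theta\|x_n-x_{n-1}\|$. Then, for a fixed $p\in\Omega$, we obtain in turn

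$$\begin{aligned}
t_n&\sim k_n, &&\text{since } D_f(x_{n+1},t_n)\le D_f(x_{n+1},k_n)\to0;\\
Tz_n&\sim k_n, &&\text{since } (1-\beta_n)\big(\nabla f(Tz_n)-\nabla f(k_n)\big)=\nabla f(t_n)-\nabla f(k_n)\to0;\\
z_n\sim y_n&\sim k_n, &&\text{since } (1-\rho_n)S_n\le D_f(p,k_n)-D_f(p,Tz_n)\to0.
\end{aligned}$$

The first line uses $x_{n+1}\in C_n$, the second uses $\limsup_n\beta_n<1$, and the third uses (3.4) and (2.4).

Let $x_{n_j}\rightharpoonup\bar x$. Then $\bar x\in C$, and $y_{n_j}$ and $z_{n_j}$ also converge weakly to $\bar x$. As $z_n\sim Tz_n$, (T2) gives $\bar x\in F(T)$. For $v\in C$ and large $n$, (3.3) and (2.4) give

$$\lambda_nG(y_n,v)\ge D_f(v,z_n)-D_f(v,k_n)\to0.$$

Since $\lambda>0$, (A3) yields $G(\bar x,v)\ge\limsup_jG(y_{n_j},v)\ge0$. Hence $\bar x\in\Omega$. □

**Theorem 3.1.** *Assume (S1) and (S2). Then Algorithm 3.1 is well defined, $proj^f_\Omega(x_0)$ exists, and $\{x_n\}$ converges strongly to $proj^f_\Omega(x_0)$.*

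*Both conditions hold in each of the following cases:*

(a) *$\lambda_1<\min\{1/c_1,1/c_2\}$, with any $\mu>0$;*

(b) *$\mu<1$, and $\lambda_{n+1}\ge\mu\lambda_n$ at every step.*

*Proof.* We have $\Omega\subseteq Q_1=C$. If $\Omega\subseteq Q_n$, then $\Omega\subseteq C_n\cap Q_n$ by (S2), so $x_{n+1}$ exists. Moreover, (2.2) with $g=0$ and (3.5) give $C_n\cap Q_n\subseteq Q_{n+1}$. By induction, all the iterates exist and $\Omega\subseteq Q_n$ for all $n$, that is,

$$D_f(p,x_n)+d_n\le D_f(p,x_0),\quad\forall p\in\Omega,\ n\ge1. \tag{3.7}$$

By (3.6) and (3.7), $d_n$ increases to a finite limit $d$. By Lemma 3.2 and reflexivity, some subsequence of $\{x_n\}$ converges weakly to a point $x^*\in\Omega$. Weak lower semicontinuity gives $D_f(x^*,x_0)\le d$. Taking $p=x^*$ in (3.7), we get

$$D_f(x^*,x_n)\le d-d_n\to0.$$

So the whole sequence converges strongly to $x^*$, by Lemma 2.2. Letting $n\to\infty$ in (3.7), with the help of (2.4), gives

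$$D_f(p,x^*)+D_f(x^*,x_0)\le D_f(p,x_0),\quad\forall p\in\Omega.$$

Thus $x^*$ is the unique minimizer of $D_f(\cdot,x_0)$ on $\Omega$.

In cases (a) and (b), condition (S1) is immediate, and (S2) follows from Lemma 3.1 because $\rho_n\le1$ at every step. □

## 4. Consequences

We now allow an arbitrary first stepsize without assuming (S2). The first corollary restores the conclusion by omitting finitely many cuts. Its test uses only numbers that the algorithm has already computed.

**Corollary 4.1.** *Let $0<\mu<1$ and $\lambda_1>0$. In Algorithm 3.1, replace $C_n$ by $C$ whenever $\lambda_{n+1}<\mu\lambda_n$. Then only finitely many replacements occur, all the iterates exist, and $x_n\to proj^f_\Omega(x_0)$ strongly.*

*Proof.* At each replacement the stepsize is multiplied by a factor less than $\mu$. Since the stepsizes never increase and stay at least $\min\{\lambda_1,\mu/c\}$, this happens finitely often. At every other step $\rho_n\le1$, so the modified sets satisfy (S2).

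The proof of Lemma 3.2 needs the inequality $D_f(x_{n+1},t_n)\le D_f(x_{n+1},k_n)$ only for large $n$. That lemma and the proof of Theorem 3.1 therefore apply unchanged. □

The second corollary concerns the unmodified algorithm. For $\mu<1$, it identifies exactly the runs for which the conclusion of [10, Theorem 3.1] is true.

**Corollary 4.2.** *Assume (S1), and suppose that Algorithm 3.1 generates an infinite sequence. Then $x^*=proj^f_\Omega(x_0)$ exists, and $x_n\to x^*$ strongly if and only if*

$$D_f(x_n,x_0)\le D_f(x^*,x_0),\quad\forall n\ge1. \tag{4.1}$$

*Proof.* We first check, by Minty's classical argument, that

$$\Omega=\{p\in C:\ G(y,p)\le0\ \text{ and }\ D_f(p,Ty)\le D_f(p,y),\ \forall y\in C\}.$$

The inclusion $\subseteq$ follows from (A1) and (T1). Let $p$ belong to the right-hand side. Taking $y=p$ gives $Tp=p$. For $v\in C$, $0<s<1$ and $p_s=(1-s)p+sv$,

$$0=G(p_s,p_s)\le(1-s)G(p_s,p)+sG(p_s,v)\le sG(p_s,v).$$

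Dividing by $s$ and letting $s\downarrow0$, we get $G(p,v)\ge0$ from (A3). This proves the formula. It shows that $\Omega$ is closed and convex, so $x^*$ exists by Lemma 2.1.

If $x_n\to x^*$, then $d_n$ increases to $D_f(x^*,x_0)$ by (3.6), which gives (4.1).

Conversely, assume (4.1). By Lemma 3.2, $\{x_n\}$ is bounded and each of its weak subsequential limits lies in $\Omega$. By weak lower semicontinuity, each such limit minimizes $D_f(\cdot,x_0)$ on $\Omega$. Hence $x_n\rightharpoonup x^*$. By (2.1) and (4.1),

$$D_f(x_n,x^*)\le\langle\nabla f(x_0)-\nabla f(x^*),x_n-x^*\rangle\to0,$$

and Lemma 2.2 gives $x_n\to x^*$. □

## 5. Numerical Examples

Two exact computations show that neither (S1) nor (S2) can be deleted from Theorem 3.1. In both, $E=C=K=\mathbb R$, $f(x)=x^2/2$, $\theta=1$, $\beta_n=1/2$, and the numbers $\theta_n\in[0,1]$ are arbitrary. We take

$$G(x,y)=A(x)(y-x),$$

where $A$ is nondecreasing and $L$-Lipschitz. Then $G$ is continuous, monotone, and affine in $y$. Condition (A2) holds with $c_1=c_2=L$, because

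$$G(x,z)-G(x,y)-G(y,z)=(A(x)-A(y))(z-y)\le\tfrac L2(x-y)^2+\tfrac L2(z-y)^2.$$

The iteration has $D_n=\mathbb R$ and

$$y_n=k_n-\lambda_nA(k_n),\qquad z_n=k_n-\lambda_nA(y_n),\qquad t_n=\tfrac12(k_n+Tz_n).$$

With $\theta_n$ chosen by the rule in [10], both examples satisfy every hypothesis of [10, Theorem 3.1], including $0<\mu<\delta<1/c$.

**Example 5.1.** Let $A(x)=x/2$ and $T=I$, so that $c=1/2$ and $\Omega=\{0\}$. Take

$$\mu=1,\qquad\delta=\tfrac32,\qquad\lambda_1=2,\qquad x_0=x_1=1.$$

Suppose that $x_{n-1}=x_n=1$ and $\lambda_n=2$. Then $k_n=1$, $y_n=0$ and $z_n=t_n=1$. Hence $C_n=Q_n=\mathbb R$ and $x_{n+1}=1$. Also $S_n=1$ and $\Delta_n=1/2$, so $\lambda_{n+1}=2$.

Therefore $x_n=1\notin\Omega$ for all $n$. Here (S2) holds and $\mu=c\lambda_1=1$, so neither strict inequality in (S1) can be relaxed.

**Example 5.2.** Let $P$ be the metric projection onto $[-1,1]$, and put $A=I-P$ and $T=2P-I$. The mapping $T$ is nonexpansive on $\mathbb R$ with $F(T)=[-1,1]$, so it is Bregman relatively nonexpansive. We have $c=1$ and $\Omega=[-1,1]$. Take

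$$\mu=\tfrac12,\qquad\delta=\tfrac34,\qquad\lambda_1=4,\qquad x_0=x_1=2.$$

The first step gives

$$k_1=2,\quad y_1=-2,\quad z_1=6,\quad Tz_1=-4,\quad t_1=-1,\quad C_1=(-\infty,\tfrac12],\quad x_2=\tfrac12.$$

Suppose that $n\ge2$, $x_n=1/2$ and $x_{n-1}\in\{2,1/2\}$. Then $k_n\in[-1,1/2]$, so $y_n=z_n=t_n=k_n$. Hence $C_n=\mathbb R$, $Q_n=(-\infty,1/2]$ and $x_{n+1}=1/2$.

Therefore $x_n\to1/2$, whereas $proj^f_\Omega(x_0)=1$. Here (S1) holds, and (S2) fails only at the first step.
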